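# Online gradient descent for functional data learning with one bit per observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Tang, Fan and Guo proved that kernel online gradient descent predicts in the functional linear model at the rate $n^{-2\theta/(2\theta+1)}\log n$, with saturation at $\theta=1/2$ when the horizon is unknown. Under the same assumptions on the data, we obtain the rate $n^{-2\theta/(2\theta+1)}$ for every $\theta>0$, without a horizon, while the learner receives only one bit about each observation. This is the minimax rate for one bit. More generally, with $b$ bits per observation and capacity exponent $s<2\theta$, the minimax rate is $(nb)^{-\theta/(\theta+s)}+n^{-2\theta/(2\theta+s)}$, and a one-pass algorithm attains it with no logarithmic loss. The covariance of the predictor is unknown and need not be aligned with the kernel. For Sobolev kernels, a single bit already gives a polynomially faster rate than the original theorem gives with the full data.

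**Keywords:** Learning theory, online learning, functional linear model, gradient quantization, minimax rates

## 1 Introduction

This paper concerns prediction in the functional linear model

$$Y=\int_{\mathcal T}X(t)\beta^*(t)\,dt+\varepsilon. \tag{1}$$

The set $\mathcal T$ is a compact subset of a Euclidean space. The predictor $X$ and the unknown slope $\beta^*$ belong to $(L^2(\mathcal T),\langle\cdot,\cdot\rangle,\|\cdot\|)$. The predictor is centered and has a continuous covariance function $C$. The noise $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2$.

Independent copies $(X_k,Y_k)$ of $(X,Y)$ arrive one at a time. An estimator $\hat\eta$ of $\eta^*=\langle\beta^*,\cdot\rangle$ is judged by its excess risk

$$\mathcal E(\hat\eta)=\mathbb E_X\big[(\hat\eta(X)-\eta^*(X))^2\big].$$

We also write $\mathcal E(\beta)$ when $\hat\eta=\langle\beta,\cdot\rangle$.

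Let $K$ be a Mercer kernel on $\mathcal T$. The integral operators $L_K$ and $L_C$ are of trace class, and we put $\mathscr L=L_C^{1/2}L_KL_C^{1/2}$. Chen, Tang, Fan and Guo [4] analyzed the iteration

$$\beta_1=0,\qquad \beta_{k+1}=\beta_k-\gamma_k(\langle\beta_k,X_k\rangle-Y_k)L_KX_k. \tag{2}$$

Under (A1) and (A2) below, they bound the expected risk by $O(n^{-\min\{1/2,\,2\theta/(2\theta+1)\}}\log n)$ in the online setting. With a known horizon their bound is $O(n^{-2\theta/(2\theta+1)}\log n)$.

Guo, Guo and Shi [8] used a capacity condition to remove the logarithm and delay the saturation, with an exponent still at most $2\theta/(2\theta+1)$. For capacity exponent $s$, the minimax rate is $n^{-2\theta/(2\theta+s)}$; see [3] for $\theta=1/2$. When $2\theta+s\ge1$, this rate is reached in one pass by averaging [5, 16] or by suitably decaying step-sizes [13]. Preconditioned one-pass methods for the remaining range are studied in [22]. All these methods read the observations in full.

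We strengthen the theorem of [4] by reducing what the learner sees. A *$b$-bit learner* has a random seed independent of the data. At time $k$, it uses the seed and the earlier messages to choose a measurable map $Q_k:L^2(\mathcal T)\times\mathbb R\to\{0,1\}^b$. It receives $Q_k(X_k,Y_k)$ and nothing else about that observation.

Minimax rates under bit constraints are known in several nonparametric problems with a known orthonormal basis for the loss [2, 19, 21]. In model (1), the loss depends on the unknown operator $L_C$, which can also be accessed only through the bits. General schemes for gradient quantization [1, 15] have costs that grow with the dimension, which here is infinite.

Our basic algorithm replaces the gradient in (2) by a one-bit estimate. Define

$$p(t)=\frac1{2(e+|t|)\log^2(e+|t|)},\qquad q(v,t)=\frac{\operatorname{sign}(t)}{p(t)}\mathbf 1\{v/t>1\},\qquad \psi_h(v)=\max\{-h,\min\{h,v\}\}.$$

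The function $p$ is a probability density on $\mathbb R$, and given $t$, one bit determines $q(v,t)$.

A *white noise* $U$ on a separable Hilbert space is a sequence of independent standard normal coordinates in a fixed orthonormal basis. For each vector $x$ and each Hilbert–Schmidt operator $B$, the series defining $\langle U,x\rangle$ and $BU$ converge almost surely. We set them to zero otherwise.

The algorithm runs in epochs of size $N=1,2,4,\dots$. The output $\bar\beta$ of the previous epoch, initially zero, is called the *pilot*. With $c$ as in (A2) and $h=110c$, an epoch has two stages.

- The *gradient* stage uses $2N$ fresh observations, numbered $k=1,\dots,2N$. The seed supplies independent white noises $U_k$ and thresholds $\tau_k\sim p$. Starting from $\beta_1=0$, put
$$\tilde Y_k=\langle\bar\beta,X_k\rangle+\psi_h\big(Y_k-\langle\bar\beta,X_k\rangle\big), \tag{3}$$
$$\beta_{k+1}=\beta_k-\gamma\,q\big((\langle\beta_k,X_k\rangle-\tilde Y_k)\langle U_k,X_k\rangle,\ \tau_k\big)\,L_KU_k. \tag{4}$$
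The *candidate* is $\tilde\beta=N^{-1}\sum_{k=N+1}^{2N}\beta_{k+1}$.

- The *test* stage collects the bits $\mathbf 1\{|\langle\tilde\beta,X\rangle|>8\sqrt c\}$ from $N$ fresh observations. The epoch outputs $\hat\beta=\tilde\beta$ if their mean is at most $1/(8c)$ and $\|\tilde\beta\|\le e^{\sqrt N}$. Otherwise it outputs $\hat\beta=0$.

After $n$ observations, the estimator $\hat\eta_{n+1}$ is given by the last completed epoch, and is zero if there is none.

The assumptions are as follows. The first two are those of [4].

**(A1)** $L_C^{1/2}\beta^*=\mathscr L^\theta g^*$ for some $g^*\in L^2(\mathcal T)$ and $\theta>0$.

**(A2)** $\mathbb E\langle\beta,X\rangle^4\le c\,(\mathbb E\langle\beta,X\rangle^2)^2$ for all $\beta\in L^2(\mathcal T)$. We take $c\ge3$.

**(A3)** $\operatorname{Tr}[\mathscr L(\mathscr L+\lambda)^{-1}]\le\Lambda\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1/2$ and $\Lambda\ge1$.

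Section 3 shows that (A3) is automatic for $s=1/2$. Throughout, we normalize

$$\operatorname{Tr}L_K\le1,\qquad \operatorname{Tr}L_C\le1,\qquad \|g^*\|\le1,\qquad \sigma\le1. \tag{5}$$

Given upper bounds on these four quantities, (5) is obtained by rescaling $K$, $X$ and then $Y$. The notation $\lesssim$ hides constants that depend only on $\theta,c,s,\Lambda$.

## 2 Main Results

Theorem 1 uses only the assumptions of [4].

**Theorem 1.** *Assume (A1) with $\theta>0$ and (A2). Run the one-bit algorithm above with $\gamma=N^{-2\theta/(2\theta+1)}$ in the epoch of size $N$. Then for every $n\ge1$,*

$$\mathbb E[\mathcal E(\hat\eta_{n+1})]\le C_1\,n^{-2\theta/(2\theta+1)},$$

*where $C_1$ depends only on $\theta$ and $c$.*

Theorem 2 allows any number of bits and makes use of the capacity. Its algorithm adds to each epoch a calibration stage, in which the directions for quantization are learned from the bits. Put

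$$\lambda_n=\max\big\{(nb)^{-1/(2\theta+2s)},\ n^{-1/(2\theta+s)}\big\}. \tag{6}$$

**Theorem 2.** *Assume (A1), (A2) and (A3) with $2\theta>s$. For every $b\ge1$, the $b$-bit learner constructed in Section 4 satisfies, for every $n\ge1$,*

$$\mathbb E[\mathcal E(\hat\eta_{n+1})]\le C_2\,\lambda_n^{2\theta}=C_2\max\big\{(nb)^{-\theta/(\theta+s)},\ n^{-2\theta/(2\theta+s)}\big\}.$$

*The learner knows neither $C$ nor the horizon, and $C_2$ depends only on $\theta,c,s,\Lambda$.*

Neither rate can be improved. Write $\mu_j(L)$ for the $j$-th largest eigenvalue of $L$.

**Theorem 3.** *Let $\theta>0$, $0<s\le1/2$, $n,b\ge1$ and $d=\lfloor\lambda_n^{-s}\rfloor$. Suppose that $\operatorname{Tr}L_K\le1$ and $\mu_d(L_K)\ge a\,d^{1-1/s}$ for some $0<a\le1$. There is a Gaussian predictor with $\operatorname{Tr}L_C\le1$, satisfying (A2) with $c=3$ and (A3) with $\Lambda=1$, such that under standard normal noise every $b$-bit learner obeys*

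$$\sup_{\beta^*}\mathbb E[\mathcal E(\hat\eta_{n+1})]\ge\frac{a^{2\theta}}{18}\,\lambda_n^{2\theta}.$$

*The supremum is over the slopes satisfying (A1) with $\|g^*\|\le1$. The learner may know $C$ and $n$.*

**Remark 1.** A kernel with $d$ eigenvalues equal to $1/d$ meets the hypothesis of Theorem 3 with $a=1$. Taking $b=1$ and $s=1/2$, we see that the exponent $2\theta/(2\theta+1)$ found in [4] is exactly the one-bit minimax exponent over the class considered there. Section 3 gives matching bounds for a fixed kernel. Theorems 2 and 3 also show that, when $2\theta>s$, of order $n^{s/(2\theta+s)}$ bits per observation are necessary and sufficient for the full-data rate.

**Remark 2.** The upper bounds use only two properties of the noise: it is independent of $X$, and $\mathbb P(|\varepsilon|>10)\le1/100$. They therefore hold for such noise even when it is asymmetric or has no mean.

**Remark 3.** The full-data exponent $2\theta/(2\theta+s)$ is known and optimal. To our knowledge, the dependence on $b$ is new for this model. Unlike (2), our algorithms use restarts and averaging, and they need the scale of the response through (5). When $2\theta\le s$, we have matching bounds only in the case $b=1$, $s=1/2$ of Theorem 1.

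**Remark 4.** Several ingredients come from earlier work. Tail averaging removes saturation in [16]. Gradients along Gaussian directions appear in [17], and one-bit quantization with random thresholds in [6, 14]. Formula (3) is Huber's modification of residuals [9]. The calibration stage adapts recursive preconditioning [10, 11], and for $\theta\le1/2$ we combine it with random features [18]. The lower bound follows the Fisher information method of [2].

## 3 Discussions on the Capacity Assumption

In model (1), Assumption (A3) can be ensured by the choice of kernel alone.

**Theorem 4.** *Under (5), Assumption (A3) holds with $s=1/2$ and $\Lambda=1$. If moreover $\mu_j(L_K)\le\kappa j^{-\alpha}$ for all $j$ and some $\alpha>1$, then it holds with $s=1/(\alpha+1)$ and with $\Lambda$ depending only on $\kappa$ and $\alpha$.*

**Remark 5.** Fix a kernel with $\mu_j(L_K)\asymp j^{-\alpha}$, and let $s=1/(\alpha+1)$. Then Theorem 3 applies with a constant $a$. So for $2\theta>s$, Theorem 2 gives the minimax rate for this kernel under (A1) and (A2) alone. For example, let $K(u,v)=\min\{u,v\}$ on $[0,1]$ and $\theta=1/2$. The one-bit rate is $n^{-3/5}$, whereas the full-data bounds for (2) in [4, 8] are at best $n^{-1/2}$.

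**Remark 6.** By [4, Theorem 3], if $L_K\succeq\delta L_C^\nu$ with $\delta,\nu>0$, then every $\beta^*\in L^2(\mathcal T)$ satisfies (A1) with $\theta=1/(2+2\nu)$. Thus prediction without regularity of the slope remains possible with one bit per observation, at the rate $n^{-1/(2+\nu)}$.

*Proof of Theorem 4.* The numbers $\mu_j(\mathscr L)^{1/2}$ are the singular values of $L_C^{1/2}L_K^{1/2}$. Hence

$$\operatorname{Tr}\mathscr L^{1/2}\le\|L_C^{1/2}\|_{\mathsf{HS}}\|L_K^{1/2}\|_{\mathsf{HS}}\le1.$$

The first claim follows from $x/(x+\lambda)\le(x/\lambda)^{1/2}$.

The singular value inequality for products gives $\mu_{2j-1}(\mathscr L)\le\mu_j(L_K)\mu_j(L_C)\le\kappa j^{-\alpha-1}$. The trace in (A3) is therefore at most $2\int_0^\infty(1+\lambda x^{\alpha+1}/\kappa)^{-1}dx$, which is a constant multiple of $\lambda^{-1/(\alpha+1)}$. $\square$

## 4 Proofs of the Main Results

We begin by putting (4) in a form that serves both upper bounds. Write $\|f\|_P=(\mathbb Ef^2)^{1/2}$, $f^*=\langle\beta^*,X\rangle$ and $\bar f=\langle\bar\beta,X\rangle$. By (5), $\mathcal E(0)=\|f^*\|_P^2\le1$. Call $\beta$ *admissible* if $\|\langle\beta,X\rangle\|_P\le12\sqrt c$. An admissible $\beta$ has $\mathcal E(\beta)\le169c$.

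Let $G$ be a finite-dimensional standard normal vector, drawn afresh from the seed for each observation. Let $\mathcal V$ be the space of the centered variables $\langle\beta,X\rangle+\langle v,G\rangle$. Since $c\ge3$, expanding the fourth power extends (A2) to $\mathcal V$. The Cauchy–Schwarz inequality then gives

$$\mathbb E[f_1^2f_2^2]\le c\,\|f_1\|_P^2\|f_2\|_P^2,\qquad f_1,f_2\in\mathcal V. \tag{7}$$

Let $\mathcal H$ be a separable Hilbert space. Take bounded operators $R,R'$ into $\mathcal H$ and a Hilbert–Schmidt operator $B$ on $\mathcal H$, and suppose that

$$\xi=RX+R'G,\qquad \mathbb E\|\xi\|^2\le1,\qquad Z=B\xi.$$

The general gradient stage starts from $w_1=0$. With $r_k=\langle w_k,Z_k\rangle-\tilde Y_k$, it sets

$$w_{k+1}=w_k-\gamma\nabla_k,\qquad \nabla_k=\frac1b\sum_{i=1}^b q\big(r_k\langle U_{k,i},\xi_k\rangle,\tau_{k,i}\big)BU_{k,i}. \tag{8}$$

The white noises and thresholds are independent, and each step costs $b$ bits. The candidate is $\tilde\beta=R^*B^*\bar w$, where $\bar w=N^{-1}\sum_{k=N+1}^{2N}w_{k+1}$. The choice $b=1$, $\xi=X$, $B=L_K^{1/2}$ gives (4).

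Define $J:\mathcal H\to L^2(\mathbb P)$ by $Jw=\langle w,Z\rangle$, and put

$$M=J^*J=\mathbb E[Z\otimes Z],\qquad \Sigma=M+b^{-1}BB^*,\qquad \mathcal A(t)=\|e^{-tJJ^*}f^*\|_P^2.$$

Averaging over $G$ shows that $\mathcal E(\tilde\beta)\le\|J\bar w-f^*\|_P^2$.

Suppose that $Z=L_K^{1/2}X$. Then the isometry $\langle\beta,X\rangle\mapsto L_C^{1/2}\beta$ carries $JJ^*$ to $\mathscr L$. In this case $M$ and $\mathscr L$ have the same nonzero eigenvalues, and (A1) gives

$$\mathcal A(t)=\|e^{-t\mathscr L}\mathscr L^\theta g^*\|^2\lesssim t^{-2\theta}. \tag{9}$$

Through Theorem 5, we condition on everything that precedes the gradient stage, and all constants depend only on $c$.

**Lemma 1.** *Let $\Pi$ be the orthogonal projection of $L^2(\mathbb P)$ onto the closure of $\mathcal V$. If the pilot is admissible, then $\|\Pi(\tilde Y-f^*)\|_P^2\le\mathcal E(\bar\beta)/16$.*

*Proof.* Put $\delta=f^*-\bar f$, so that $\tilde Y-f^*=\psi_h(\varepsilon+\delta)-\delta$. Its conditional mean given $(X,G)$ is $\mathbb E\psi_h(\varepsilon)+m(\delta)$, where

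$$m(u)=\mathbb E[\psi_h(\varepsilon+u)-\psi_h(\varepsilon)]-u.$$

Constants are orthogonal to $\mathcal V$, so $\|\Pi(\tilde Y-f^*)\|_P\le\|m(\delta)\|_P$.

The increment $\psi_h(\varepsilon+u)-\psi_h(\varepsilon)$ lies between $0$ and $u$, and it equals $u$ when $|\varepsilon|,|u|\le h/2$. Therefore

$$|m(u)|\le|u|\big(\mathbb P(|\varepsilon|>h/2)+\mathbf 1\{|u|>h/2\}\big)\le|u|/100+2u^2/h.$$

By (7) and $\|\delta\|_P\le13\sqrt c$, we get $\|m(\delta)\|_P\le(1/100+26c/h)\|\delta\|_P\le\|\delta\|_P/4$. $\square$

Under (A2), the second moment of $\nabla_k$ may be infinite. For the analysis only, we therefore introduce

$$\nabla'=\begin{cases}\nabla,&\text{if }|r|\,\|\xi\|\le N,\\ rZ,&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For fixed $w\in\mathcal H$ and $N\ge3$,*

$$\mathbb E\nabla'=Mw-J^*\tilde Y,\qquad \mathbb E[\nabla'\otimes\nabla']\preceq C_3\big(1+\|Jw-\bar f\|_P^2\log^2N\big)\Sigma.$$

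*Proof.* Let $\phi(x)=(e+x)^2\log^2(e+x)$. This function is increasing and satisfies $\phi(xy)\le4\phi(x)\phi(y)$ for $x,y\ge0$. For $\tau\sim p$,

$$\mathbb Eq(v,\tau)=v,\qquad \mathbb Eq(v,\tau)^2=\int_0^{|v|}\frac{dt}{p(t)}\le2\phi(|v|).$$

Condition on $(X,Y,G)$ and put $a=|r|\|\xi\|$. The $b$ summands of $\nabla$ are independent, each with mean $\mathbb E[r\langle U,\xi\rangle BU]=rZ$. This proves the formula for $\mathbb E\nabla'$.

The variable $r\langle U,\xi\rangle$ is conditionally $N(0,a^2)$. The Cauchy–Schwarz inequality and the product bound for $\phi$ give, for $v\in\mathcal H$,

$$\mathbb E[\langle\nabla',v\rangle^2\mid X,Y,G]\lesssim r^2\langle Z,v\rangle^2+b^{-1}\phi(a)\mathbf 1\{a\le N\}\|B^*v\|^2.$$

Put $f=Jw-\bar f\in\mathcal V$. By (3), $|r|\le|f|+h$. Hence, by (7), the first term has mean at most $2(h^2+c\|f\|_P^2)\langle v,Mv\rangle$.

For the second term, separate the cases $|f|\|\xi\|\le1+h\|\xi\|$ and $|f|\|\xi\|>1+h\|\xi\|$. This gives

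$$\phi(a)\mathbf 1\{a\le N\}\lesssim1+\|\xi\|^4+f^2\|\xi\|^2\log^2N.$$

Summing (7) over the coordinates of $\xi$ yields $\mathbb E\|\xi\|^4\le c$ and $\mathbb E[f^2\|\xi\|^2]\le c\|f\|_P^2$. The claim follows. $\square$

The test stage limits the contribution of rare events to the expected risk.

**Lemma 3.** *For any candidate $\tilde\beta$, the output $\hat\beta$ is inadmissible with probability at most $C_4/N$, and*

$$\mathbb E[\mathcal E(\hat\beta)\mid\tilde\beta]\le\min\{\mathcal E(\tilde\beta),169c\}+\mathbf 1\{\|\tilde\beta\|>e^{\sqrt N}\}+C_4/N.$$

*Proof.* Since $\mathcal E(0)\le1$, we may assume $\|\tilde\beta\|\le e^{\sqrt N}$. Then $\mathcal E(\tilde\beta)\le(1+e^{\sqrt N})^2$. Put $p_0=\mathbb P(|\langle\tilde\beta,X\rangle|>8\sqrt c)$ and $\epsilon_N=\exp(-N/(128c^2))$.

If $\mathcal E(\tilde\beta)\le1$, Markov's inequality gives $p_0\le1/(16c)$. By Hoeffding's inequality, the candidate is rejected with probability at most $\epsilon_N$. The expected risk is then at most $\mathcal E(\tilde\beta)+\epsilon_N$.

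If $\mathcal E(\tilde\beta)>1$ and $\tilde\beta$ is admissible, either decision has risk at most $\mathcal E(\tilde\beta)\le169c$.

If $\tilde\beta$ is inadmissible, then $\mathcal E(\tilde\beta)>1$, and the Paley–Zygmund inequality with (A2) gives $p_0\ge1/(4c)$. The candidate is accepted with probability at most $\epsilon_N$. The expected risk is at most $1+\epsilon_N(1+e^{\sqrt N})^2$. $\square$

**Theorem 5.** *Put $T=N\gamma$ and*

$$\Delta_1=\gamma\operatorname{Tr}[\Sigma M(M+T^{-1})^{-1}],\qquad \Delta_2=N^{-1}\operatorname{Tr}[\Sigma M(M+T^{-1})^{-2}]\le\Delta_1.$$

*Suppose that the pilot is admissible, that $N$ exceeds a constant depending on $c$, and that*

$$\gamma\|M\|_{\mathsf{op}}\le1,\qquad \max\{\gamma,\|R\|_{\mathsf{op}},\|B\|_{\mathsf{HS}}\}\le N^{\log N},\qquad \Delta_1+T^{-1/2}+\mathcal A(\sqrt T)\le\log^{-4}N. \tag{10}$$

*Then*

$$\mathbb E[\mathcal E(\hat\beta)]\le2\mathcal A(T)+C_5(\Delta_2+N^{-1})+\tfrac14\mathcal E(\bar\beta).$$

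*Proof.* Let $w_k'$ follow (8) with $\nabla'$ in place of $\nabla$, driven by the same data and seed. Primes denote the quantities built from this sequence. By Lemma 2,

$$w_{k+1}'=(I-\gamma M)w_k'+\gamma J^*\tilde Y-\gamma\zeta_k,$$

where the $\zeta_k$ are martingale differences with

$$\mathbb E[\zeta_k\otimes\zeta_k]\preceq C_3a_k\Sigma,\qquad a_k=1+\log^2N\ \mathbb E\|Jw_k'-\bar f\|_P^2.$$

All second moments are finite by induction, because $\operatorname{Tr}\Sigma\le2\|B\|_{\mathsf{HS}}^2$.

We first bound the mean. It satisfies $J\mathbb Ew_{k+1}'=[I-(I-\gamma JJ^*)^k]\tilde Y$. The operator in brackets is a contraction that vanishes on $\mathcal V^\perp$. So Lemma 1 gives

$$\|J\mathbb Ew_{k+1}'-f^*\|_P^2\le2\mathcal A(k\gamma)+\mathcal E(\bar\beta)/8. \tag{11}$$

Next put $x_k=\mathbb E\|J(w_k'-\mathbb Ew_k')\|_P^2$. By (11),

$$a_k\lesssim1+\big[x_k+\mathcal A((k-1)\gamma)+\mathcal E(\bar\beta)\big]\log^2N\lesssim(1+x_k)\log^2N. \tag{12}$$

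For $0\le x\le1/\gamma$ we have

$$\gamma\sum_{j=0}^{2N-1}(1-\gamma x)^j\le\min\{2T,1/x\}\le\frac3{x+T^{-1}}. \tag{13}$$

The orthogonality of the $\zeta_i$ now gives, for $k\le2N$,

$$x_{k+1}\le C_3\gamma^2\sum_{i\le k}a_i\operatorname{Tr}[\Sigma M(I-\gamma M)^{2(k-i)}]\lesssim\Delta_1\log^2N\,\Big(1+\max_{i\le k}x_i\Big).$$

For large $N$, induction and (10) yield $x_k\lesssim\log^{-2}N$ for all $k\le2N$.

The proportion of indices $k\le2N$ with $(k-1)\gamma<\sqrt T$ is at most $T^{-1/2}+N^{-1}$. The function $\mathcal A$ is nonincreasing and at most one. Thus (10) and (12) give

$$\frac1N\sum_{k\le2N}a_k\lesssim1+\mathcal E(\bar\beta)\log^2N. \tag{14}$$

The fluctuation of the average is

$$\bar w'-\mathbb E\bar w'=-\frac1N\sum_{i\le2N}\Psi_i(M)\zeta_i,\qquad \Psi_i(x)=\gamma\sum_{k=\max\{i,N+1\}}^{2N}(1-\gamma x)^{k-i}.$$

By (13) and (14),

$$\mathbb E\|J(\bar w'-\mathbb E\bar w')\|_P^2\lesssim\Delta_2\big(1+\mathcal E(\bar\beta)\log^2N\big).$$

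Since $\Delta_2\log^2N\le\log^{-2}N$, this and (11) show that, for large $N$,

$$\mathbb E[\mathcal E(\tilde\beta')]\le2\mathcal A(T)+O(\Delta_2)+\tfrac14\mathcal E(\bar\beta). \tag{15}$$

It remains to pass to the actual output. The two recursions agree unless $|r_k'|\|\xi_k\|>N$ for some $k\le2N$. By (7), (11) and the bound on $x_k$, we have $\mathbb E[r_k'^2\|\xi_k\|^2]\lesssim1$. Hence $\mathbb P(\tilde\beta\ne\tilde\beta')\lesssim1/N$. Also,

$$\mathbb E\|\tilde\beta'\|\le\gamma\|R\|_{\mathsf{op}}\|B\|_{\mathsf{op}}\sum_{k\le2N}\mathbb E\|\nabla_k'\|\lesssim N^{4\log N+2},$$

so $\mathbb P(\|\tilde\beta'\|>e^{\sqrt N})\lesssim1/N$. Lemma 3 and (15) now give the result. $\square$

The next lemma combines the epochs.

**Lemma 4.** *Suppose that the epoch of size $N$ uses at most $4N$ observations. Suppose also that, for all $N\ge N_0$ with $N_0\lesssim1$, the setting of (8) applies, (10) holds and $\mathcal A(T)+\Delta_2\lesssim\lambda_N^{2\theta}$, except on an event of probability $\lesssim1/N$ determined before the gradient stage. Then $\mathbb E[\mathcal E(\hat\eta_{n+1})]\lesssim\lambda_n^{2\theta}$ for all $n\ge1$.*

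*Proof.* Let $E_N$ be the expected risk of the output of the epoch of size $N$. By Lemma 3, its conditional expected risk is always $\lesssim1$, and its pilot is inadmissible with probability $\lesssim1/N$. Since $\lambda_N^{2\theta}\ge1/N$, Theorem 5 gives

$$E_N\le\tfrac14E_{N/2}+O(\lambda_N^{2\theta})$$

for large $N$. By (6), $\lambda_{N/2}^{2\theta}\le2\lambda_N^{2\theta}$, so induction gives $E_N\lesssim\lambda_N^{2\theta}$. For $n\ge4$, the last completed epoch has $N>n/16$. For $n<4$, the expected risk is $\lesssim1$. $\square$

The calibration stage estimates a covariance matrix to constant relative accuracy. We use the matrix Bernstein inequality [20, Theorem 1.6] in the following form. Let $\overline W$ be the mean of $m$ independent copies of a $D\times D$ matrix $W$. If $\|W\|_{\mathsf{op}}\le\ell$ and $\mathbb EWW^\top,\mathbb EW^\top W\preceq vI$, then

$$\mathbb P\big(\|\overline W-\mathbb EW\|_{\mathsf{op}}\ge t\big)\le2D\exp\Big(-\frac{mt^2}{2v+4\ell t/3}\Big). \tag{16}$$

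**Lemma 5.** *Let $\chi\in\mathbb R^D$ be a known linear function of $(X,G)$ with coordinates in $\mathcal V$ and covariance $S\preceq3I$. Let $0<\lambda\le1$ and $d\ge1$ satisfy $\operatorname{Tr}[S(S+\lambda)^{-1}]\le d$, and put $L=\lceil\log_2(3/\lambda)\rceil$. From $N\ge L$ observations, a $b$-bit learner can compute a matrix $A$ such that*

$$\tfrac12(S+\lambda)\preceq A\preceq\tfrac32(S+\lambda), \tag{17}$$

*except with probability at most*

$$2DL\exp\Big(-\frac{\lfloor N/L\rfloor}{C_6D(d+d^2/b)}\Big).$$

*The constant $C_6$ depends only on $c$.*

*Proof.* Put $\rho_l=\max\{3\cdot2^{-l},\lambda\}$ and $A_0=3I$. Then (17) holds with $(A_0,\rho_0)$ in place of $(A,\lambda)$. Assuming it for $(A_l,\rho_l)$, we construct $A_{l+1}$ from $m=\lfloor N/L\rfloor$ fresh observations.

The vector $z=A_l^{-1/2}\chi$ has covariance $\Gamma\preceq2I$ with $\operatorname{Tr}\Gamma\le2d$. By (7),

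$$\mathbb E[\|z\|^2zz^\top]\preceq4cd\,I. \tag{18}$$

Put $H=144cd$. For $i\le b$, draw $u_i,u_i'$ uniformly from the sphere of radius $\sqrt D$ and $t_i$ uniformly from $[-H,H]$, all independently. From the $b$ signs below, the learner forms

$$W=\frac Hb\sum_{i=1}^b\operatorname{sign}\big(\langle u_i,z\rangle\langle u_i',z\rangle-t_i\big)\,u_iu_i'^\top.$$

Averaging over $t_i$ turns $H\operatorname{sign}(x-t_i)$ into $\psi_H(x)$. For $z\ne0$, let $y$ be the product of the coordinates of $u_i$ and $u_i'$ along $z/\|z\|$. Then $\mathbb Ey^2=1$ and $\mathbb E|y|^3\le3$. The components orthogonal to $z$ cancel by symmetry, so

$$\mathbb E[W\mid z]=\omega(z)zz^\top,\qquad \omega(z)=\|z\|^{-2}\,\mathbb E_y\big[y\,\psi_H(\|z\|^2y)\big]\in[0,1].$$

For $z=0$ the conditional mean is zero. From $|x-\psi_H(x)|\le x^2/H$ we obtain $1-\omega(z)\le3\|z\|^2/H$. Thus (18) gives $\|\mathbb EW-\Gamma\|_{\mathsf{op}}\le1/12$.

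Moreover $\|W\|_{\mathsf{op}}\le HD$. The summands are independent given $z$, so (18) also gives

$$\mathbb EWW^\top,\ \mathbb EW^\top W\preceq(H^2D/b+4cd)I.$$

Let $\hat\Gamma$ be the symmetric part of $\overline W$. By (16) with $t=1/12$, we have $\|\hat\Gamma-\Gamma\|_{\mathsf{op}}\le1/6$, except with probability at most $2D\exp(-m/[C_6D(d+d^2/b)])$.

Set $A_{l+1}=A_l^{1/2}\hat\Gamma A_l^{1/2}+\rho_{l+1}I$. Then

$$\pm(A_{l+1}-S-\rho_{l+1})\preceq\tfrac16A_l\preceq\tfrac14(S+\rho_l)\preceq\tfrac12(S+\rho_{l+1}).$$

This is the induction step. Take $A=A_L$ and sum the failure probabilities. $\square$

*Proof of Theorem 1.* Here $b=1$, $\xi=X$ and $B=L_K^{1/2}$. With $s=1/2$ in (6), we have $T=1/\lambda_N$ and $\gamma=\lambda_N^{2\theta}$. By (5), $\|M\|_{\mathsf{op}}\le1$ and $\operatorname{Tr}\Sigma\le2$, so $\Delta_2\le\Delta_1\le2\gamma$. Together with (9), this verifies (10) for large $N$ and gives $\mathcal A(T)+\Delta_2\lesssim\lambda_N^{2\theta}$. Apply Lemma 4. $\square$

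*Proof of Theorem 2.* An epoch uses $N$ observations for calibration, followed by the gradient stage (8) and the test. If the calibration cannot be carried out, because $N<L$ or some $A_l$ is not positive definite, the candidate is zero.

Put $\lambda=\lambda_N$ and $d=\Lambda\lambda^{-s}$. Uniformly in $b$, definition (6) gives

$$N^{-1/(2\theta+s)}\le\lambda\le N^{-1/(2\theta+2s)},\qquad \frac{d+d^2/b}N\lesssim\lambda^{2\theta}. \tag{19}$$

We check the hypotheses of Lemma 4 in two cases.

*Case 1: $\theta>1/2$.* Let $P$ project onto the eigenfunctions of $L_K$ with eigenvalue larger than $\lambda$. Its rank is $D\le1/\lambda$. We keep $Z=L_K^{1/2}X$ and apply Lemma 5 to $\chi=PZ$, omitting this step if $D=0$.

The covariance of $\chi$ is $S=PMP$. Its eigenvalues are dominated by those of $M$, so (A3) gives $\operatorname{Tr}[S(S+\lambda)^{-1}]\le d$. By (19),

$$D(d+d^2/b)/N\lesssim\lambda^{2\theta-1}.$$

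Hence (17) holds on the range of $P$, except with probability $\lesssim1/N$. Take $R'=0$, $T=1/\lambda$ and

$$R=(3d)^{-1/2}\big[A^{-1/2}L_K^{1/2}P+(I-P)\big],\qquad B=(3d)^{1/2}\big[A^{1/2}P+L_K^{1/2}(I-P)\big].$$

Then $BR=L_K^{1/2}$ and $\mathbb E\|\xi\|^2\le(2d+1)/(3d)\le1$.

Since $(I-P)M(I-P)\preceq\lambda I$, the triangle inequality gives $PMP\preceq2M+2\lambda I$. Therefore

$$BB^*\preceq\tfrac92d\,(PMP+\lambda)\preceq14d(M+\lambda),\qquad \Sigma\preceq14(1+d/b)(M+\lambda).$$

By (A3) and (19),

$$\Delta_2\lesssim(1+d/b)\,d/N\lesssim\lambda^{2\theta},\qquad \Delta_1\lesssim(1+d/b)/(N\lambda)\lesssim\lambda^{2\theta-1}.$$

Also $\gamma\le1$, $\|R\|_{\mathsf{op}}^2\lesssim1/\lambda$ and $\|B\|_{\mathsf{HS}}^2\lesssim d$. Together with (9), these bounds verify the hypotheses of Lemma 4.

*Case 2: $s/2<\theta\le1/2$.* Let $D=\lceil C_7d\rceil$, with $C_7$ a large absolute constant. Draw independent white noises $U_1,\dots,U_D$ from the seed, and define $F:L^2(\mathcal T)\to\mathbb R^D$ by

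$$(Fx)_i=D^{-1/2}\langle L_K^{1/2}U_i,x\rangle.$$

Then $\hat{\mathscr L}=L_C^{1/2}F^*FL_C^{1/2}$ is the sample covariance of $D$ independent $N(0,\mathscr L)$ vectors.

We use the following consequence of [12, Corollary 2]. Let a centered Gaussian vector have covariance $\Gamma\preceq I$ with $\operatorname{Tr}\Gamma\le d$, where $1\le d\le D$. With probability at least $1-e^{-d}$, the sample covariance of $D$ copies differs from $\Gamma$ in operator norm by at most an absolute constant times $\sqrt{d/D}$.

Apply this with $\Gamma=\mathscr L(\mathscr L+\lambda)^{-1}$, and note that $\mathbb E\|F\|_{\mathsf{HS}}^2\le1$. Except with probability $e^{-d}+N^{-2}\lesssim1/N$,

$$\tfrac12(\mathscr L+\lambda)\preceq\hat{\mathscr L}+\lambda\preceq\tfrac32(\mathscr L+\lambda),\qquad \|F\|_{\mathsf{op}}\le N. \tag{20}$$

Condition on such an $F$ and put $\chi=FX+\sqrt\lambda\,G$, with $G\in\mathbb R^D$. Its covariance satisfies $\lambda I\preceq S\preceq3I$. Apply Lemma 5 with $D$ in place of $d$. By (19),

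$$D(D+D^2/b)/N\lesssim\lambda^{2\theta-s},$$

so $\frac12S\preceq A\preceq3S$, except with probability $\lesssim1/N$. Take

$$Z=A^{-1/2}\chi,\qquad \xi=Z/\sqrt{2D},\qquad B=\sqrt{2D}\,I,\qquad T=\lambda^{-\theta}.$$

Then $\frac13I\preceq M\preceq2I$, $\mathbb E\|\xi\|^2\le1$ and $\operatorname{Tr}\Sigma\le2(D+D^2/b)$. By (19),

$$\Delta_2\le3\operatorname{Tr}\Sigma/N\lesssim\lambda^{2\theta},\qquad \max\{\Delta_1,\gamma\|M\|_{\mathsf{op}}\}\le\gamma\operatorname{Tr}\Sigma\lesssim\lambda^\theta.$$

Also $\|R\|_{\mathsf{op}}\le N/\sqrt\lambda$ and $\|B\|_{\mathsf{HS}}\le2D$.

It remains to bound $\mathcal A$. Write $f=\mathscr L^\theta g^*$. The squared distance from $f^*$ to the range of $J$ equals

$$\min_{v\in\mathbb R^D}\big\{\|L_C^{1/2}F^*v-f\|^2+\lambda\|v\|^2\big\}=\lambda\langle f,(\hat{\mathscr L}+\lambda)^{-1}f\rangle.$$

By (20) and $2\theta\le1$, this is at most $2\sup_{x\ge0}\lambda x^{2\theta}/(x+\lambda)\le2\lambda^{2\theta}$. On the range of $J$, the spectrum of $JJ^*$ is at least $1/3$. Hence

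$$\mathcal A(t)\le2\lambda^{2\theta}+e^{-2t/3}.$$

The hypotheses of Lemma 4 hold in this case too. $\square$

*Proof of Theorem 3.* Put $\lambda=\lambda_n$ and $\mu_j=\mu_j(L_K)$. Let $\varphi_1,\dots,\varphi_d$ be the corresponding orthonormal eigenfunctions, which are continuous. With $z\sim N(0,I_d)$, define

$$X=\sum_{j\le d}(a\lambda/\mu_j)^{1/2}z_j\varphi_j,\qquad \beta^*=\sum_{j\le d}(a\lambda/\mu_j)^{-1/2}\vartheta_j\varphi_j,\qquad \vartheta\in\mathbb R^d.$$

Then $\operatorname{Tr}L_C\le\lambda d^{1/s}\le1$, and $\mathscr L$ is $a\lambda$ times a projection of rank $d$. So

$$\operatorname{Tr}[\mathscr L(\mathscr L+t)^{-1}]\le d(\lambda/t)^s\le t^{-s},$$

which is (A3). The response is $Y=\langle\vartheta,z\rangle+\varepsilon$, and (A1) holds with $\|g^*\|=\|\vartheta\|/(a\lambda)^\theta$. For any estimator, $\mathcal E(\hat\eta)\ge\|\hat\vartheta-\vartheta\|^2$, where $\hat\vartheta=\mathbb E_X[\hat\eta(X)z]$.

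Fix the seed and the earlier messages, and let $Q$ be the next message. The score of a full observation is $\varepsilon z$, so the score of $Q$ is $\mathbb E[\varepsilon z\mid Q]$. By Jensen's inequality, the trace of its Fisher information is at most

$$\mathbb E\big[\varepsilon^2\,\|\mathbb E[z\mid Q,\varepsilon]\|^2\big]\le d. \tag{21}$$

For an event $\Omega$ of positive probability, put $v=\mathbb E[z\mid\Omega]$. Then

$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,z\rangle}\mid\Omega]\le e^{\|v\|^2/2}/\mathbb P(\Omega),$$

so $\|v\|^2\le2\log(1/\mathbb P(\Omega))$. Given $\varepsilon$, the vector $z$ is still standard normal and $Q$ has entropy at most $b\log2$. Hence the left-hand side of (21) is also at most $2b$.

The scores of successive messages are martingale differences. The Fisher information of all $n$ messages therefore satisfies $\operatorname{Tr}\mathcal I(\vartheta)\le n\min\{2b,d\}$. For a fixed seed the transcript takes finitely many values, whose probabilities are smooth in $\vartheta$ and either positive or identically zero.

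Put $\rho=(a\lambda)^\theta/\sqrt d$. Give the $\vartheta_j$ independent priors with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$, so that $\|g^*\|\le1$. The van Trees inequality [7] states that

$$\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge\big(\mathbb E\,\mathcal I_{jj}(\vartheta)+\pi^2/\rho^2\big)^{-1}.$$

We sum over $j$, use the Cauchy–Schwarz inequality and average over the seed. This gives

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\Big(\frac{n\min\{2b,d\}}{d^2}+\frac{\pi^2}{(a\lambda)^{2\theta}}\Big)^{-1}.$$

We have $d\ge\lambda^{-s}/2$, and by (6) either $nb=\lambda^{-2\theta-2s}$ or $n=\lambda^{-2\theta-s}$. In both cases $n\min\{2b,d\}/d^2\le8\lambda^{-2\theta}$. Since $8+\pi^2<18$, the theorem follows. $\square$
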